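\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bX}{\mathbf X}
\newcommand{\rmax}{R_{\max}}
\newcommand{\vmax}{V_{\max}}
\newcommand{\maxnorm}[1]{\left\|#1\right\|_\infty}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\KL}{\mathrm{KL}}
\renewcommand{\hat}[1]{\widehat{#1}}
\renewcommand{\tilde}[1]{\widetilde{#1}}

\begin{document}

\title[A nearly optimal mistake bound for FMDPs]{Optimistic Initialization Attains a Nearly Optimal Mistake Bound for Factored MDPs in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an algorithm for learning in discounted factored Markov decision processes (FMDPs) that acts greedily in an optimistically initialized model and needs no planning oracle. Suppose there are $m$ variables of fixed range, each with at most $N_f$ parent configurations, and rewards lie in $[0,1]$. We prove that (i) the agent's return falls more than $\epsilon$ below the fixed point of max-plus approximate value iteration on only $\tilde O\bigl(mN_f|A|/(\epsilon^2(1-\gamma)^3)\bigr)$ steps, for any basis; (ii) this bound is optimal up to logarithmic factors; (iii) every step takes polynomial time. Szita and L\H{o}rincz stated the bound $\tilde O\bigl(m^4N_f|A|/(\epsilon^4(1-\gamma)^4)\bigr)$ for the fixed point of linear approximate value iteration. We show that their target can exceed the optimal value, so their statement needs a correction. We prove two corrected forms for their linear bases, both with the new bound.
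\end{abstract}

\maketitle

\section{Introduction}

A factored Markov decision process (FMDP) describes exponentially many states by a few small tables. A learner should profit from this in two ways: it should make few mistakes, and it should spend little time on each decision. Near-optimal planning in FMDPs is intractable in general, so a fast learner has to be measured against an approximate solution.

This was the program of Szita and L\H{o}rincz \cite{FOIM}. Their \emph{factored optimistic initial model} algorithm (FOIM) seeds its model with fictitious transitions to a ``garden of Eden'', solves the model by approximate value iteration (AVI), and acts greedily. Their main theorem bounds the number of steps on which the return is more than $\epsilon$ below the AVI solution of the true FMDP by
\begin{equation}\label{e:old}
O\Bigl(\frac{\rmax^2m^4N_f|A|}{\epsilon^4(1-\gamma)^4}\log^3\frac1\delta\,\log^2\frac{mN_f|A|}{\epsilon}\Bigr).
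\end{equation}
Here the number $n$ of values of a variable is treated as a constant.

We present a variant, \emph{switching FOIM} (SFOIM), that runs in polynomial time per step and has the mistake bound
\[
\tilde O\Bigl(\frac{\rmax^2\,n\,mN_f|A|}{\epsilon^2(1-\gamma)^3}\Bigr).
\]
The bound does not depend on the number of basis functions. For fixed $n$ it is optimal up to logarithms, even among agents with unlimited computing time.

The target has to be chosen with care. The linear AVI solution used in \cite{FOIM} can be larger than the optimal value, and then no agent satisfies \eqref{e:old}. Our main theorem therefore uses AVI with the max-plus projection, which approximates from below. For the linear bases of \cite{FOIM} we obtain the same mistake bound with an explicit approximation term. We also show that some such change is forced: unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner matches the error guarantee that linear AVI has when the model is known.

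Section~\ref{s:not} fixes notation and Section~\ref{s:lit} reviews earlier work. Section~\ref{s:blocks} describes the parts of the algorithm, and Section~\ref{s:alg} assembles them and states the results. Complete proofs are in the appendices.

\section{Basic concepts and notations}\label{s:not}

Consider an MDP with finite state set $\bX$, finite action set $A$, transition probabilities $P$, rewards $R(\bx,a)\in[0,\rmax]$ and discount rate $\gamma\in[0,1)$. Put $\alpha=1-\gamma$ and $\vmax=\rmax/\alpha$.

The agent follows one infinite trajectory $\bx_0,a_0,\bx_1,a_1,\dots$ without resets. Let $\F_t$ be the history up to and including $a_t$, together with the random bits the agent has drawn so far. The agent's \emph{return} at step $t$ is
\[
Q_t=\E\Bigl[\sum_{i\ge0}\gamma^iR(\bx_{t+i},a_{t+i})\Bigm|\F_t\Bigr].
\]

\subsection{Operator notation}

For $v:\bX\to\mathbb R$, write
\[
P^av(\bx)=\sum_\by P(\by\mid\bx,a)v(\by),\qquad T^av=R(\cdot,a)+\gamma P^av,\qquad Tv=\max_aT^av .
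\]
A deterministic policy $\pi$ in a superscript means that action $\pi(\bx)$ is used at $\bx$. The value function $V^\pi$ and the optimal value function $V^*$ are the fixed points of $T^\pi$ and $T$, and $Q^*(\cdot,a)=T^aV^*$. Inequalities between functions are pointwise, and $v^+=\max(v,0)$.

\subsection{Factored structure}

As in \cite{FOIM}, let $\bX=X_1\times\dots\times X_m$ with $|X_i|=n\ge2$, and let $\bx[Z]$ be the restriction of $\bx$ to the variables in $Z$. We assume that
\[
P(\by\mid\bx,a)=\prod_{i=1}^mP_i(\by[i]\mid\bx[\Gamma_i],a),\qquad|\Gamma_i|\le m_f,
\]
and put $N_f=n^{m_f}$. A function of at most $m_f$ variables is called \emph{local}.

\begin{defn}
A \emph{component} is a triple $z=(i,\bx[\Gamma_i],a)$. Its outcome distribution is $P_z=P_i(\cdot\mid\bx[\Gamma_i],a)$.
\end{defn}

There are at most $D=mN_f|A|$ components, and each step visits $m$ of them. The agent knows the sets $\Gamma_i$ and the reward function, but not the distributions $P_z$. The reward may be a sum of local functions, but we only need to be able to evaluate it. Running times count arithmetic operations and evaluations of rewards and basis functions.

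\section{Related literature}\label{s:lit}

\subsection{Planning in known FMDPs}

Classical planners use decision trees \cite{BDG} or linear combinations of local functions \cite{GKPV}. They take exponential time when the trees or the elimination tables grow large. Factored value iteration \cite{FVI} avoids this by sampling and by using a nonexpansive linear projection.

Max-plus projections come from deterministic optimal control \cite{AGL,Bach}. Lakshminarayanan and Bhatnagar \cite{LB} use the mirror-image min-plus projection in stochastic MDPs. The fixed point and the error bound of Section~\ref{ss:maxplus} are of a kind standard in that literature. Our planner lowers optimistic values along simulated trajectories, as real-time dynamic programming does \cite{BBS}; see \cite{EGM} for an analysis with state aggregation. Switching between policies according to their simulated values is taken from \cite{CGC}, and drawing all random numbers in advance from \cite{NJ}.

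\subsection{Reinforcement learning in FMDPs}

\textbf{With a planning oracle or exponential time.} Factored E$^3$ \cite{KK} and the algorithms analyzed by Strehl \cite{Strehl} have polynomial sample complexity given a sufficiently accurate planner. Strehl's mistake bounds scale as $\epsilon^{-3}(1-\gamma)^{-6}$. Later work bounds episodic or average-reward regret \cite{OVR,XT,TQS,CHLW,RM}, with nearly minimax rates for certain structures \cite{TQS,CHLW}. These algorithms call an oracle or sweep the whole state space. Also, a regret bound does not limit the total number of mistakes in an infinite run.

The rate $\epsilon^{-2}(1-\gamma)^{-3}$ was obtained for mistakes in flat MDPs by Lattimore and Hutter \cite{LH}. Lu \cite{Lu} obtains it for FMDPs when components can be sampled at will and a finite library of policies is given.

\textbf{In polynomial time.} The closest work is \cite{FOIM}, which builds on the flat algorithm of \cite{OIM}. Deng, Devic and Juba \cite{DDJ} study episodic regret under the assumptions that $V^*$ is exactly linear in a local basis and that variable elimination is efficient. We make neither assumption, and their function class is different from ours. For general features, learning with a linear $V^*$ is computationally hard \cite{KLLM}. We know of no earlier algorithm for discounted FMDPs with a nearly optimal mistake bound, with or without an oracle.

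\textbf{Techniques.} Lee and Oh \cite{LO} showed that in flat episodic MDPs a bonus proportional to the inverse visit count gives minimax rates, provided that optimism is required only approximately. They absorb variances with a quadratic function of the value, and we use the same idea. Variance-sensitive changes of measure through the Hellinger distance appear in \cite{WZLS}, multiple fictitious transitions in \cite{Tiapkin}, and updates at doubling counts in \cite{JOA}.

\section{Building blocks of SFOIM}\label{s:blocks}

\subsection{Linear value iteration}\label{ss:linear}

Let $H$ be the matrix whose $K$ columns are the basis functions, and let $G$ be the projection matrix. The analysis in \cite{FOIM} works under the following conditions.

\begin{defn}
The pair $(H,G)$ is a \emph{normalized linear basis} if the columns of $H$ are nonzero, nonnegative local functions, $G=\Lambda H^{\mathsf T}$ for a positive diagonal matrix $\Lambda$, and each row of $HG$ sums to one.
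\end{defn}

Let $V^\lin$ be the fixed point of $v\mapsto HG\,Tv$, and let $Q^\lin(\cdot,a)=T^aV^\lin$. Theorem~5.1 of \cite{FOIM}, with the agent's value defined as in Appendix~A.4 there, asserts that \eqref{e:old} bounds the number of steps with $Q_t<Q^\lin(\bx_t,a_t)-\epsilon$.

This fails in general. Take one action and one binary variable $x$ that never changes. Let the reward be $x\rmax$, use a single constant basis function, and start at $x=0$. Then $HG$ averages the two states, so $V^\lin\equiv\vmax/2$ and $Q^\lin(0,a)=\gamma\vmax/2$. But $Q_t=0$, so for $\epsilon<\gamma\vmax/2$ every step is a mistake. The gap in the proof is that its simulation lemma concerns solutions of projected equations, and these are not returns.

\subsection{Max-plus value iteration}\label{ss:maxplus}

A \emph{max-plus basis} is any list of functions $h_1,\dots,h_K:\bX\to[0,\vmax]\cup\{-\infty\}$, none identically $-\infty$. For $w\in\mathbb R^K$, put
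\[
f_w(\bx)=\max\bigl\{0,\ \max_j\,(w_j+h_j(\bx))\bigr\}.
\]
The \emph{indicator} of a set is the basis function that equals $0$ on the set and $-\infty$ elsewhere. For example, take the indicators of all assignments to all sets of $q$ variables, so that $K\le(mn)^q$. Then the functions $f_w$ include every nonnegative decision tree of depth $q$, and every maximum of such trees.

For $v\ge0$, let $\Pi v=f_w$ with $w_j=\min_\bx(v(\bx)-h_j(\bx))$. This is the largest function of the form $f_w$ below $v$. The map $\Pi$ is monotone and nonexpansive in the maximum norm, so $\Pi T$ is a monotone $\gamma$-contraction on nonnegative functions.

\begin{defn}
The \emph{AVI-optimal value function} $V^\times$ is the fixed point of $\Pi T$. We put $Q^\times(\cdot,a)=T^aV^\times$ and $w^\times_j=\min_\bx(TV^\times(\bx)-h_j(\bx))$.
\end{defn}

Thus $V^\times=f_{w^\times}$. Since $V^\times\le TV^\times$, iterating $T$ gives
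\begin{equation}\label{e:sub}
0\le V^\times\le TV^\times\le V^*,\qquad\text{and hence}\qquad |w^\times_j|\le\vmax .
\end{equation}

\begin{lem}\label{l:approx}
If $f_w\le Tf_w$, then $f_w\le V^\times$. Moreover, for every $w$ and every stationary policy $\pi$,
\[
V^\times\ge V^\pi-\tfrac2{1-\gamma}\maxnorm{f_w-V^\pi}.
\]
\end{lem}

\begin{proof}
If $f_w\le Tf_w$, then $f_w\le\Pi Tf_w$, and iterating proves the first claim. For the second, let $\eta=\maxnorm{f_w-V^\pi}$ and $c=(1+\gamma)\eta/\alpha$. We have $Tf_w\ge V^\pi-\gamma\eta\ge f_w-\alpha c$. The function $f=(f_w-c)^+$ is obtained by lowering all weights by $c$. It satisfies $Tf\ge Tf_w-\gamma c\ge f_w-c$ and $Tf\ge0$, so $f\le Tf$. Hence $V^\times\ge f\ge V^\pi-\eta-c$.
\end{proof}

Evaluating $\Pi$ requires a minimization over all states. Our algorithm never does this, and it never computes $V^\times$.

\subsection{The optimistic initial model}

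In the description and analysis of the algorithm, we divide rewards and max-plus basis functions by $2\vmax$. In these \emph{scaled units}, rewards lie in $[0,\alpha/2]$ and true values in $[0,1/2]$. The theorems of Section~\ref{ss:analysis} are stated in the original units.

Given $0<\epsilon\le\vmax$ and $0<\delta<1$, set
\begin{equation}\label{e:par}
\lambda=\frac1{\lceil20\vmax/\epsilon\rceil},\quad
\ell=\Bigl\lceil\log_2\frac{48m}{\alpha\lambda^2}\Bigr\rceil,\quad
L=\Bigl\lceil2n+2\ln\frac{3D\ell}\delta\Bigr\rceil,\quad
\kappa=\frac{6L}\lambda .
\end{equation}
An error of $10\lambda$ in scaled units is at most $\epsilon$ in the original units. Let $k_0$ be the least power of two that is at least $m\kappa/(\alpha\lambda)$.

The \emph{level} $k(z)$ of a component is the largest number in $\{0,1,2,4,\dots,k_0\}$ that does not exceed its visit count. Let $\hat P_z$ be the empirical distribution of its first $k(z)$ outcomes, or a fixed point mass if $k(z)=0$. Let $\hat P$ be the product kernel with these factors. A \emph{model} consists of the levels and the distributions $\hat P_z$. It changes only when a level changes.

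Each component also holds $\kappa$ fictitious transitions to the garden of Eden. If any variable takes such a transition, the process stops with payoff $1$. For a pair $(\bx,a)$ whose components have levels $k_1,\dots,k_m$, this happens with probability
\[
e(\bx,a)=1-\prod_{i=1}^m\frac{k_i}{k_i+\kappa}.
\]
The Bellman operators of the model are therefore
\[
\hat T^au(\bx)=e(\bx,a)+\bigl(1-e(\bx,a)\bigr)\bigl(R(\bx,a)+\gamma\hat P^au(\bx)\bigr),\qquad\hat Tu=\max_a\hat T^au .
\]
They are monotone $\gamma$-contractions of $[0,1]^{\bX}$. We write $\hat V^\pi$ for the fixed point of $\hat T^\pi$.

Finally, we use the map
\[
g(v)=v-\lambda v(1-v),\qquad v\in[0,1].
\]
It is convex and fixes $0$ and $1$. It satisfies $0<g'\le3/2$ and $v-\lambda/4\le g(v)\le v$.

\section{Learning in FMDPs with an optimistic model and switching}\label{s:alg}

\subsection{The algorithm}\label{ss:alg}

Let $\zeta=1/\lceil6/(\alpha\lambda)\rceil$ and $\tau=\lceil\alpha^{-1}\ln(2/\lambda)\rceil$. A \emph{plan} is a vector $w\in\{\frac12,\frac12-\zeta,\dots,-\frac12\}^K$, and we put $u_w=g(f_w)\in[0,1]^{\bX}$.

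Before the first step, the agent draws two independent batches of random numbers. It reuses them for all simulations in all models. Their sizes are polynomial and are specified in Appendix~\ref{ss:sampling}.

The first batch gives estimates $\tilde Q_w(\bx,a)\in[0,1]$ of $\hat T^au_w(\bx)$. Let $\pi_w$ be the greedy policy for $\tilde Q_w$, with a fixed rule for ties. A state $\by$ is \emph{overvalued} by $w$ if
\[
u_w(\by)>\max_a\tilde Q_w(\by,a)+3\zeta .
\]
The second batch gives \emph{rollouts} of $w$ from $\bx$, that is, trajectories $\by_0=\bx,\by_1,\dots,\by_\tau$ of $\pi_w$ under $\hat P$. They yield an estimate $\tilde V(w,\bx)$ of $\hat V^{\pi_w}(\bx)$. All these objects refer to the current model.

\begin{algorithm}[ht]
\caption{The max-plus planner $\mathit{Plan}(\bx)$.}\label{a:plan}
\begin{algorithmic}
\STATE $w:=(\frac12,\dots,\frac12)$
\WHILE{some rollout of $w$ from $\bx$ contains a state overvalued by $w$}
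\STATE let $\by$ be the first such state, and $j$ the first index maximizing $w_j+h_j(\by)$
\STATE $w_j:=w_j-\zeta$
\ENDWHILE
\STATE \textbf{return} $w$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Switching FOIM.}
\begin{algorithmic}
\STATE draw the two batches of random numbers; set all visit counts to $0$
\FOR{$t=0,1,2,\dots$}
\STATE $w':=\mathit{Plan}(\bx_t)$
\STATE \textbf{if} $t=0$ or $\tilde V(w',\bx_t)\ge\tilde V(w,\bx_t)+2\lambda$ \textbf{then} $w:=w'$
\STATE take $a_t:=\pi_w(\bx_t)$ and observe $\bx_{t+1}$
\STATE record the outcomes of the visited components that had fewer than $k_0$ visits
\STATE update the model
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}\label{ss:analysis}

\begin{thm}\label{t:main}
Run SFOIM in any FMDP with any max-plus basis. Each step takes time polynomial in $m$, $n$, $N_f$, $|A|$, $K$, $\rmax/\epsilon$, $1/(1-\gamma)$ and $\log(1/\delta)$, uniformly in $t$. With probability at least $1-\delta$, the number of steps at which
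\[
Q_t<\max_aQ^\times(\bx_t,a)-\epsilon
\]
is at most
\[
B:=\frac{49DL\ell}{\alpha\lambda^2}
=O\left(\frac{\rmax^2\,mN_f|A|}{\epsilon^2(1-\gamma)^3}\;\ell\,\Bigl(n+\log\frac{mN_f|A|\ell}\delta\Bigr)\right),
\]
where $\ell=O\bigl(\log\frac{2m\vmax}{\epsilon(1-\gamma)}\bigr)$.
\end{thm}

By \eqref{e:sub} and Lemma~\ref{l:approx}, at every other step and for every stationary policy $\pi$,
\begin{equation}\label{e:agnostic}
Q_t\ge V^\pi(\bx_t)-\frac2{1-\gamma}\inf_w\maxnorm{f_w-V^\pi}-\epsilon .
\end{equation}
So the basis needs to fit only one good value function of the true FMDP. Nothing is assumed about the value functions of the intermediate models. If computing time is not a concern, one indicator per state gives $V^\times=V^*$ with the same $B$.

\emph{Proof sketch.} The squared Hellinger distance between a component and its estimate is of order $L/k$, and these distances add up over the variables. Passing values through $g$ makes the one-step error proportional to the squared distance, so the Eden probability pays for it. This works in both directions: the model is optimistic, and values in the model are achieved in reality up to the Eden probabilities along the way.

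The planner never lowers a weight below $w^\times$, so it returns a policy worth almost $\max_aQ^\times(\bx_t,a)$ in the model. The switching rule ensures that changing plans never lowers the model value of the current state. This is why $K$ does not enter $B$. A supermartingale then turns the sum of the Eden probabilities into a bound on the number of mistakes. The full proof is in Appendix~\ref{a:main}.

\subsubsection{Linear bases}

The next theorem gives two corrected forms of the statement in \cite{FOIM}. The first keeps its target and adds the Bellman residual of the current approximate solution. The second has an error that depends on the true FMDP only.

\begin{thm}\label{t:linear}
Let $(H,G)$ be a normalized linear basis. In each of the following cases SFOIM takes polynomial time per step, and with probability at least $1-\delta$ the displayed inequality holds at all but $B$ steps.

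\textup{(a)} Let $\hat v_t$ be the fixed point of $HG\,\hat T$ in the model of step $t$, and let $\rho_t$ be $\max_\bx(\hat v_t-\hat T\hat v_t)^+(\bx)$, converted to the original units. With sampled linear value iteration as the planner,
\[
Q_t\ge\max_aQ^\lin(\bx_t,a)-\frac{\gamma\rho_t}{1-\gamma}-\epsilon .
\]

\textup{(b)} With Algorithm~\ref{a:plan} as the planner and at most $K$ indicators computed from $(H,G)$ as the basis,
\[
Q_t\ge V^*(\bx_t)-\frac{2(1+KN_f^2)}{1-\gamma}\maxnorm{HGV^*-V^*}-\epsilon .
\]
\end{thm}

In particular, if $HGV^*=V^*$, then $Q^\lin=Q^*$, and (b) gives the conclusion stated in \cite{FOIM} with $B$ in place of \eqref{e:old}.

\subsubsection{Lower bounds}

For fixed $n$ and $\delta<1/32$, the bound $B$ is optimal up to logarithmic factors.

\begin{thm}\label{t:lower}
Let $m_f\ge2$, $m\ge2m_f$, $|A|\ge2$, $\gamma\ge1/2$ and $0<\epsilon\le\vmax/1000$. For every agent there are an FMDP and a max-plus basis of two functions such that, with probability at least $1/32$, the inequality $Q_t<Q^\times(\bx_t,a_t)-\epsilon$ holds at
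\[
\Omega\Bigl(\frac{\rmax^2\,mN_f|A|}{n^2\epsilon^2(1-\gamma)^3}\Bigr)
\]
steps. The implied constant is absolute.
\end{thm}

The approximation terms are limited by computation. Call an agent \emph{efficient with loss $\mathcal L$} if it takes polynomial time per step and, with probability at least $2/3$, has $Q_t\ge Q^*(\bx_t,a_t)-\mathcal L-\epsilon$ at all but polynomially many steps. The polynomials are in $\rmax/\epsilon$, $1/(1-\gamma)$ and the description length of the FMDP and the basis.

\begin{thm}\label{t:hard}
Suppose $\mathrm{NP}\ne\mathrm{RP}$, and let $C,c\ge0$ be constants.

\textup{(a)} No agent is efficient with loss $C\maxnorm{HGV^*-V^*}/(1-\gamma)^c$ for all FMDPs and normalized linear bases.

\textup{(b)} If $c<1$, no agent is efficient with loss $C\inf_w\maxnorm{f_w-V^*}/(1-\gamma)^c$ for all FMDPs and max-plus bases.
\end{thm}

With a known model, the greedy policy of $V^\lin$ has the loss in (a) with $C=c=2$, by the error bound of \cite{FVI} and the usual bound for greedy policies. Part (a) shows that an efficient learner cannot match this, and that Theorem~\ref{t:linear}(b) needs some factor depending on the size of the problem. Part (b) shows that the exponent of $1/(1-\gamma)$ in \eqref{e:agnostic} cannot be lowered.

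\section{Discussion}

Optimistic initialization and greedy actions, together with a rule against switching to a worse plan, give a nearly optimal mistake bound in FMDPs. Enlarging the max-plus basis can only raise the target $V^\times$. It costs computing time, but it leaves the mistake bound unchanged.

The results have limits. Max-plus and linear bases express different functions, and a sum of many local functions may need a large max-plus basis. The residual $\rho_t$ in Theorem~\ref{t:linear}(a) need not be small. We have not determined the optimal dependence on $n$ or the exact logarithmic factors. Finally, the polynomial in the running time has high degree, and we have not tried to reduce it.

\appendix

\section{The proof of Theorem~\ref{t:main}}\label{a:main}

We work in scaled units. Note that $\lambda\le1/20$.

\subsection{General lemmas}

For distributions $p,q$ on a finite set, let $d(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$, and write $pf=\sum_yp(y)f(y)$. We use the standard facts that $d\le2$, that $d(p,q)\le\KL(p\|q)$, and that $d(\bigotimes_ip_i,\bigotimes_iq_i)\le\sum_id(p_i,q_i)$.

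\begin{lem}[Theorem I.3 of \cite{Agrawal}]\label{l:kl}
Let $\hat p$ be the empirical distribution of $k$ independent draws from a distribution $p$ on $n$ points. Then $\E\exp(s\,\KL(\hat p\|p))\le(1-s/k)^{-(n-1)}$ for $0\le s<k$.
\end{lem}

\begin{lem}\label{l:jensen}
For all distributions $p,q$, all $f$ with values in $[0,1]$ and all $r\in[0,\alpha]$,
\[
g(r+\gamma\,pf)\le r+\gamma\,q\,g(f)+3d(p,q)/\lambda .
\]
\end{lem}

\begin{proof}
Put $\mu=pf$, $s=q(f-\mu)^2$ and $d=d(p,q)$. The identity
\[
q-p=2\sqrt q\,(\sqrt q-\sqrt p)-(\sqrt q-\sqrt p)^2
\]
and the Cauchy--Schwarz inequality give $|qf-\mu|=|(q-p)(f-\mu)|\le2\sqrt{ds}+d$. Since $g$ is quadratic,
\[
q\,g(f)-g(\mu)=g'(\mu)(qf-\mu)+\lambda s
\ge\lambda s-3\sqrt{ds}-\frac{3d}2
\ge-\frac{9d}{4\lambda}-\frac{3d}2\ge-\frac{3d}\lambda .
\]
By convexity, $g(r+\gamma\mu)\le\alpha g(r/\alpha)+\gamma g(\mu)\le r+\gamma g(\mu)$. Combine the two inequalities.
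\end{proof}

\begin{lem}\label{l:count}
Let $p_t\in[0,1]$ and $q_t\ge0$ be $\F_t$-measurable, and suppose that $p_t\le q_t+\gamma\E[p_{t+1}\mid\F_t]$ for all $t$. Then with probability at least $1-\delta'$,
\[
\alpha\sum_{t\ge0}p_t\le4\sum_{t\ge0}q_t+2\ln(2/\delta').
\]
\end{lem}

\begin{proof}
Multiply the hypothesis by $1+\alpha$ and use $(1+\alpha)\gamma\le1$. This gives $\E[p_{t+1}\mid\F_t]\ge(1+\alpha)p_t-2q_t$. Since $1\le2-p_t\le2$,
\[
\E[2-p_{t+1}\mid\F_t]\le(2-p_t)(1-\alpha p_t/2+2q_t)\le(2-p_t)\exp(2q_t-\alpha p_t/2).
\]
So $Z_t=(2-p_t)\exp\bigl(\sum_{s<t}(\alpha p_s/2-2q_s)\bigr)$ is a nonnegative supermartingale with $Z_0\le2$. By Ville's maximal inequality, $\sup_tZ_t\le2/\delta'$ with probability at least $1-\delta'$. Take logarithms and let $t\to\infty$.
\end{proof}

\subsection{From visit counts to model accuracy}

Call a model \emph{accurate} if $k(z)\,d(\hat P_z,P_z)\le L$ for every component $z$.

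\begin{lem}\label{l:accurate}
There are at most $\ell$ levels above $L/2$. With probability at least $1-\delta/3$, every model of the run is accurate.
\end{lem}

\begin{proof}
We have $k_0<12mL/(\alpha\lambda^2)$. So the number of powers of two in $(L/2,k_0]$ is at most $1+\log_2(24m/(\alpha\lambda^2))\le\ell$.

Levels $k\le L/2$ satisfy the condition because $d\le2$. For the others, generate the run by giving each component its own independent sequence of draws from $P_z$ and reading one draw per visit. Fix $z$ and $k$, and let $\hat p$ be the empirical distribution of the first $k$ draws. Lemma~\ref{l:kl} with $s=k/2$ and Markov's inequality give
\[
\Pr\bigl(k\,d(\hat p,P_z)>L\bigr)\le2^{n-1}\exp(-L/2)\le\frac\delta{3D\ell}.
\]
Sum over the at most $D\ell$ pairs $(z,k)$.
\end{proof}

\subsection{Comparing the model with the true FMDP}

\begin{lem}\label{l:compare}
In an accurate model, the following hold for all $\bx$ and $a$.

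\textup{(a)} If $v:\bX\to[0,1/2]$, then $g(T^av(\bx))\le\hat T^ag(v)(\bx)$.

\textup{(b)} If $u:\bX\to[0,1]$, then $g(\hat T^au(\bx))\le T^ag(u)(\bx)+\frac32e(\bx,a)$.
\end{lem}

\begin{proof}
Let $e=e(\bx,a)$ and $d=d(P(\cdot\mid\bx,a),\hat P(\cdot\mid\bx,a))$. We first show that
\begin{equation}\label{e:pay}
(1-e)\,3d/\lambda\le e/2 .
\end{equation}
This is clear if $e=1$. Otherwise all the levels $k_i$ are positive and $d\le\sum_iL/k_i$. Hence
\[
\frac1{1-e}=\prod_i\Bigl(1+\frac\kappa{k_i}\Bigr)\ge1+\frac{\kappa d}L=1+\frac{6d}\lambda,
\]
which is \eqref{e:pay}.

For (a), let $y=g(T^av(\bx))$, so that $y\le1/2$. Lemma~\ref{l:jensen} and \eqref{e:pay} give
\[
\hat T^ag(v)(\bx)\ge e+(1-e)(y-3d/\lambda)\ge y+e(1-y)-e/2\ge y .
\]
For (b), use convexity, $g(1)=1$, and Lemma~\ref{l:jensen} with the two kernels exchanged:
\begin{align*}
g(\hat T^au(\bx))&\le e+(1-e)\,g\bigl(R(\bx,a)+\gamma\hat P^au(\bx)\bigr)\\
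&\le e+(1-e)\bigl(T^ag(u)(\bx)+3d/\lambda\bigr).
\end{align*}
Now apply \eqref{e:pay}.
\end{proof}

\subsection{The sampled estimates}\label{ss:sampling}

A \emph{seed} is a list of $m$ independent uniform elements of $\{1,\dots,k_0\}$. All probabilities in $\hat P_z$ are multiples of $1/k_0$. So a seed produces an exact draw from $\hat P(\cdot\mid\bx,a)$, for any model and any $(\bx,a)$.

The number of tuples (model, plan, state, action) is at most
\[
\mathcal N=(k_0+1)^{nD}(1+1/\zeta)^Kn^m|A|,
\]
and $\ln\mathcal N$ is polynomial. The first batch consists of $\lceil\zeta^{-2}\ln(12\mathcal N/\delta)\rceil$ seeds. We define $\tilde Q_w(\bx,a)$ by replacing $\hat P^au_w(\bx)$ in $\hat T^au_w(\bx)$ with its average over these seeds.

The second batch consists of $\lceil2\lambda^{-2}\ln(24\mathcal N/\delta)\rceil$ sequences of $\tau$ seeds, one sequence per rollout. Along a rollout, put $e_i=e(\by_i,\pi_w(\by_i))$ and $R_i=R(\by_i,\pi_w(\by_i))$. We define $\tilde V(w,\bx)$ as the average over the rollouts of
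\begin{equation}\label{e:payoff}
\sum_{i<\tau}\gamma^i\bigl(e_i+(1-e_i)R_i\bigr)\prod_{s<i}(1-e_s).
\end{equation}

\begin{lem}\label{l:seeds}
With probability at least $1-\delta/3$, the following hold simultaneously for all models, plans $w$, states $\bx$ and actions $a$.

\textup{(i)} $|\tilde Q_w(\bx,a)-\hat T^au_w(\bx)|\le\zeta$.

\textup{(ii)} $|\tilde V(w,\bx)-\hat V^{\pi_w}(\bx)|\le\lambda$.

\textup{(iii)} If no rollout of $w$ from $\bx$ contains an overvalued state, then a random $\tau$-step trajectory of $\pi_w$ from $\bx$ under $\hat P$ contains one with probability at most $\lambda/2$.
\end{lem}

\begin{proof}
Hoeffding's inequality and a union bound give (i) with probability at least $1-\delta/6$.

Now condition on the first batch, which fixes all policies and all sets of overvalued states. By backward induction, \eqref{e:payoff} lies in $[0,1]$. Its mean is $((\hat T^{\pi_w})^\tau0)(\bx)$, which is within $\gamma^\tau\le\lambda/2$ of $\hat V^{\pi_w}(\bx)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/6$ the second batch estimates all these means, and all the probabilities in (iii), to within $\lambda/2$.
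\end{proof}

From now on, fix batches for which (i)--(iii) hold. The agent is then deterministic. Since the lemma covers all models, it does not matter that the models of the run depend on the batches.

\subsection{The planner}

\begin{lem}\label{l:plan}
Algorithm~\ref{a:plan} always stops after at most $K/\zeta$ updates. In an accurate model, its output $w$ satisfies $\hat V^{\pi_w}(\bx)\ge TV^\times(\bx)-3\lambda$.
\end{lem}

\begin{proof}
An overvalued state has $u_w(\by)>0$. So the chosen index satisfies $w_j+h_j(\by)=f_w(\by)>0$, and hence $w_j>-1/2$. Thus $w$ remains a plan, and each weight is lowered at most $1/\zeta$ times. This holds for any model and any batches.

Let the model be accurate. We claim that $w\ge w^\times$ throughout. This is true initially by \eqref{e:sub}. Whenever it is true, we have $u_w\ge g(V^\times)$, and Lemma~\ref{l:compare}(a) and \eqref{e:sub} give
\begin{equation}\label{e:opt}
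\hat Tu_w\ge\hat Tg(V^\times)\ge g(TV^\times)\ge g(V^\times).
\end{equation}
If $\by$ is overvalued, then (i) and \eqref{e:opt} give $g(f_w(\by))>g(V^\times(\by))+2\zeta$. Since $0<g'<2$,
\[
w_j+h_j(\by)=f_w(\by)>V^\times(\by)+\zeta\ge w^\times_j+h_j(\by)+\zeta .
\]
So the update preserves $w\ge w^\times$. In particular, \eqref{e:opt} holds for the output $w$.

Let $\pi=\pi_w$ and $\Delta=(u_w-\hat V^\pi)^+\le1$. Since $\hat V^\pi=\hat T^\pi\hat V^\pi$,
\begin{equation}\label{e:diff}
\hat T^\pi u_w-\hat V^\pi\le\gamma\hat P^\pi\Delta .
\end{equation}
If $\by$ is not overvalued, then $u_w(\by)\le\hat T^\pi u_w(\by)+4\zeta$ by (i), and therefore $\Delta(\by)\le4\zeta+\gamma\hat P^\pi\Delta(\by)$. Apply this repeatedly along a trajectory from $\bx$, starting at $\by_1$ and stopping at the first overvalued state or at time $\tau$. By (iii),
\[
\gamma\hat P^\pi\Delta(\bx)\le4\zeta/\alpha+\lambda/2+\gamma^\tau\le4\zeta/\alpha+\lambda .
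\]
By (i) we also have $\hat T^\pi u_w\ge\hat Tu_w-2\zeta$. Together with \eqref{e:opt}, \eqref{e:diff} and $6\zeta\le\alpha\lambda$, this gives
\[
\hat V^\pi(\bx)\ge g(TV^\times(\bx))-2\lambda\ge TV^\times(\bx)-3\lambda.\qedhere
\]
\end{proof}

\subsection{Counting the mistakes}

The next lemma uses nothing about the planner except property (ii).

\begin{lem}\label{l:switch}
Let $C_t$ be the value at $\bx_t$, in the model of step $t$, of the policy proposed by the planner at that step. With probability at least $1-2\delta/3$, all models are accurate and $Q_t\ge C_t-7\lambda$ at all but $B$ steps.
\end{lem}

\begin{proof}
Let $U_t$ be the value function, in the model of step $t$, of the policy used at that step. By (ii), the switching rule guarantees that
\begin{align}
U_t(\bx_t)&\ge C_t-4\lambda,\label{e:s1}\\
U_{t+1}(\bx_{t+1})&\ge U_t(\bx_{t+1})\quad\text{if step $t$ does not change the model.}\label{e:s2}
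\end{align}
Let $I_t=1$ if step $t$ changes some level, and $I_t=0$ otherwise. This is determined by the visit counts and $(\bx_t,a_t)$, so it is $\F_t$-measurable. Let $k_{t,1},\dots,k_{t,m}$ be the levels, before the update, of the components visited at step $t$. Define
\[
q_t=I_t+\frac32\sum_{i:\,k_{t,i}<k_0}\frac\kappa{k_{t,i}+\kappa},\qquad
Y_t=g(U_t(\bx_t))-Q_t-\frac32\lambda .
\]
Let $p_t=Y_t^+$ if the model of step $t$ is accurate, and $p_t=0$ otherwise. Then $p_t\in[0,1]$.

\medskip
\textbf{Statement 1.} \emph{$p_t\le q_t+\gamma\E[p_{t+1}\mid\F_t]$.}

This is clear if the model is inaccurate or $I_t=1$. Otherwise steps $t$ and $t+1$ use the same accurate model. We have $e(\bx_t,a_t)\le\sum_i\kappa/(k_{t,i}+\kappa)$, and the terms with $k_{t,i}=k_0$ sum to at most $\alpha\lambda$. Hence $\frac32e(\bx_t,a_t)\le q_t+\frac32\alpha\lambda$. Since $U_t(\bx_t)=\hat T^{a_t}U_t(\bx_t)$, Lemma~\ref{l:compare}(b) and \eqref{e:s2} give
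\[
g(U_t(\bx_t))\le R(\bx_t,a_t)+\gamma\E[g(U_{t+1}(\bx_{t+1}))\mid\F_t]+q_t+\tfrac32\alpha\lambda .
\]
Subtracting $Q_t=R(\bx_t,a_t)+\gamma\E[Q_{t+1}\mid\F_t]$ yields $Y_t\le q_t+\gamma\E[Y_{t+1}\mid\F_t]$. The statement follows.

\medskip
\textbf{Statement 2.} \emph{$\sum_tq_t\le2D\kappa\ell$.}

Charge each $I_t=1$ to a component whose level changes, and fix a component. It spends at most $L$ visits at levels $k\le L/2$, and each such visit contributes at most $5/2$. It spends at most $k$ visits at each higher level $k<k_0$, so that level contributes at most $1+3\kappa/2$. The total is at most $5L/2+\ell(1+3\kappa/2)$, which is at most $2\kappa\ell$ because $\kappa\ge120L$.

\medskip
Apply Lemma~\ref{l:accurate}, and Lemma~\ref{l:count} with $\delta'=\delta/3$. With probability at least $1-2\delta/3$, all models are accurate and the number of steps with $p_t>\lambda$ is at most
\[
\frac{8D\kappa\ell+2\ln(6/\delta)}{\alpha\lambda}\le\frac{48DL\ell/\lambda+L}{\alpha\lambda}\le B .
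\]
At every other step, $Q_t\ge g(U_t(\bx_t))-\frac52\lambda\ge U_t(\bx_t)-3\lambda\ge C_t-7\lambda$ by \eqref{e:s1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Lemmas~\ref{l:seeds}, \ref{l:plan} and~\ref{l:switch}, with probability at least $1-\delta$ we have $Q_t\ge TV^\times(\bx_t)-10\lambda$ at all but $B$ steps. This is the claim, since $TV^\times=\max_aQ^\times(\cdot,a)$.

One step computes the rollouts of $O(K/\zeta)$ plans. Each rollout needs $O(\tau|A|)$ values of $\tilde Q$, and each of these needs one pass over the first batch. Both batches have polynomial size, and all counters stop at $k_0$. So the time per step is polynomial and does not grow with $t$.
\end{proof}

\section{The proof of Theorem~\ref{t:linear}}

Let $H_j$ be the $j$th column of $H$, and let $\mu_j$ be the distribution on $\bX$ proportional to it. Put $\phi_j=\Lambda_{jj}\bigl(\sum_\by H_j(\by)\bigr)H_j$. The functions $\phi_j$ are nonnegative and local, and
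\[
\sum_j\phi_j=1,\qquad HGv=\sum_j(\mu_jv)\,\phi_j .
\]
By locality, we can compute $\phi_j$ and sample from $\mu_j$ in polynomial time.

\subsection{Part (a)}

We use scaled units. A plan is now a vector $w\in\{0,\zeta',2\zeta',\dots,1\}^K$, where $\zeta'=1/\lceil4/(\alpha\zeta)\rceil$, and $u_w=\sum_jw_j\phi_j$. Enlarge the first batch and add to it a sample from each $\mu_j$. The logarithm of the number of plans is still polynomial. As in Lemma~\ref{l:seeds}, batches of polynomial size therefore have the following properties with probability at least $1-\delta/3$, for all models and plans: (i) holds with accuracy $\zeta'$, (ii) holds, and the $j$th sample estimates $\mu_j\hat Tu_w$ to within $\zeta'$.

The planner starts from $w=0$. In each iteration it replaces every $w_j$ by the average of $\max_a\tilde Q_w(\cdot,a)$ over the $j$th sample, rounded to the grid. This applies the $\gamma$-contraction $HG\,\hat T$ to $u_w$ with error at most $3\zeta'\le3\alpha\zeta/4$. After $\lceil\alpha^{-1}\ln(4/\zeta)\rceil$ iterations, $u_w$ is within $\zeta$ of the fixed point $\hat v$. The greedy policy $\pi=\pi_w$ then satisfies
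\[
\hat T^\pi\hat v\ge\hat T\hat v-2\zeta-2\zeta'\ge\hat T\hat v-\alpha\lambda .
\]
Let $\rho=\max_\bx(\hat v-\hat T\hat v)^+(\bx)$. Then $\hat T^\pi\hat v\ge\hat v-\rho-\alpha\lambda$, and iterating $\hat T^\pi$ gives $\hat V^\pi\ge\hat v-\rho/\alpha-\lambda$. Applying $\hat T^\pi$ once more gives
\[
\hat V^\pi\ge\hat T\hat v-\gamma\rho/\alpha-\lambda .
\]

In an accurate model, Jensen's inequality for the rows of $HG$ and Lemma~\ref{l:compare}(a) yield
\[
g(V^\lin)\le HG\,g(TV^\lin)\le HG\,\hat Tg(V^\lin).
\]
By monotonicity, $g(V^\lin)\le\hat v$. A second use of Lemma~\ref{l:compare}(a) gives $\hat T\hat v\ge g(TV^\lin)\ge TV^\lin-\lambda/4$. Hence $C_t\ge TV^\lin(\bx_t)-\gamma\rho/\alpha-2\lambda$, and Lemma~\ref{l:switch} completes the proof.\qed

\subsection{Part (b)}

Let $h_j$ be the indicator of $\{\bx:\phi_j(\bx)\ge1/K\}$, omitting empty sets. These sets cover $\bX$. Part (b) follows from \eqref{e:agnostic} and the next lemma with $v=V^*$.

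\begin{lem}
Let $v\ge0$, $\eta=\maxnorm{HGv-v}$ and $w_j=\mu_jv$. Then $\maxnorm{f_w-v}\le(1+KN_f^2)\eta$.
\end{lem}

\begin{proof}
In this proof, $\E$ is the uniform average over $\bX$. Put $u=HGv=\sum_lw_l\phi_l$ and $W_{il}=\E[\phi_i\phi_l]$. Since $w_i\E\phi_i=\E[\phi_iv]$,
\[
\sum_lW_{il}(w_i-w_l)=\E[\phi_i(v-u)].
\]
The matrix $W$ is symmetric, so summing over all $i$ gives $\E[v-u]=0$. Summing over $i$ in a set $S$ gives
\[
\sum_{i\in S,\,l\notin S}W_{il}(w_i-w_l)=\E\Bigl[\Bigl(\sum_{i\in S}\phi_i-\frac12\Bigr)(v-u)\Bigr]\le\frac\eta2 .
\]
Fix $j$, and apply this to $S=\{i:w_i\ge w_j\}$ and to $S=\{i:w_i>w_j\}$. In both cases all terms on the left are nonnegative. Keeping only those that involve $j$, we get $\sum_lW_{jl}|w_j-w_l|\le\eta$.

The function $\phi_j\phi_l$ is nonnegative and depends on at most $2m_f$ variables, so it is everywhere at most $N_f^2W_{jl}$. Hence, whenever $\phi_j(\bx)\ge1/K$,
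\[
|u(\bx)-w_j|\le K\sum_l\phi_j(\bx)\phi_l(\bx)|w_l-w_j|\le KN_f^2\eta .
\]
Finally, $f_w(\bx)=w_j$ for one such $j$, and $|u(\bx)-v(\bx)|\le\eta$.
\end{proof}

\section{The proofs of the lower bounds}

In this appendix we use the original units, with $\rmax=1$.

\subsection{The proof of Theorem~\ref{t:lower}}

We combine a slowly mixing chain, as in lower bounds for flat MDPs \cite{LH}, with the averaging argument for bandits in \cite{ACFS}. A moving token makes only one unknown component observable at each step.

\textbf{The FMDP.} Arrange $s=\lfloor(m-m_f+2)/2\rfloor\ge\max(2,m/4)$ cells in a ring. Cell $i$ has a token variable $c_i$ and a bit $y_i$; values other than $1$ are read as $0$. A further $m_f-2$ variables form an address $u$, which is redrawn uniformly at each step. Any remaining variable is constant. A \emph{context} is a pair $(i,u)$, and there are $S=sN_f/n^2$ contexts. Each context has a good action $a^*(i,u)$, chosen independently and uniformly.

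Let $p=\alpha/4$, and let $\theta\le1/3$ be chosen below. The next value of $c_{i+1}$ is $c_i$. The next value of $y_{i+1}$ is $0$ if $c_i=0$. If $c_i=1$, it is $1$ with probability
\[
p+(1-2p)y_i+p\theta\,\mathbf 1[a=a^*(i,u)],
\]
and $0$ otherwise. All scopes have size at most $m_f$. The reward is $1$ if some cell has $c_i=y_i=1$, and $0$ otherwise. The start state has exactly one token, and so does every later state. On such states the reward equals the sum of local functions $\sum_ic_iy_i$. The current context consists of the token's cell and the address.

\textbf{Values.} On states with one token, the Bellman equation is solved by a function that depends only on the bit in the token's cell. Its values $v_0,v_1$ satisfy $v_1-v_0=1/(\alpha+2\gamma p)$. The good action is optimal, and every other action has the gap
\[
\Delta=\gamma p\theta(v_1-v_0)=\frac{\gamma\theta}{4+2\gamma}\ge\frac\theta{10}.
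\]
Choose $\theta$ so that $\gamma\Delta/\alpha=16\epsilon$. Then $\theta\le320\epsilon\alpha\le1/3$.

As the basis, take for $b=0,1$ the indicator of the states that have exactly one token, with bit $b$ in its cell. Then $f_{(v_0,v_1)}\le Tf_{(v_0,v_1)}$. By Lemma~\ref{l:approx} and \eqref{e:sub}, $Q^\times=Q^*$ on all reachable states.

\textbf{Good actions are hard to find.} Fix $t$. Condition on the sequence of addresses and on the good actions of all contexts except the one at time $t$. Suppose this context has occurred $k$ times before. Let $\mathbb P_a$ be the law of the history up to $a_t$ when its good action is $a$. Let $\mathbb P_0$ be the law when the $\theta$-term is removed in this context. Let $N_a$ be the number of times $a$ is played in this context before time $t$.

For Bernoulli laws, $\KL(b\|b')\le(b-b')^2/(b'(1-b'))$. So each such play contributes at most $4p\theta^2=\alpha\theta^2$ to the divergence, and $\KL(\mathbb P_0\|\mathbb P_a)\le\alpha\theta^2\,\E_0N_a$. Since $\sum_aN_a=k$, the inequalities of Pinsker and Jensen give
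\[
\frac1{|A|}\sum_a\mathbb P_a(a_t=a)\le\frac1{|A|}+\sqrt{\frac{k\alpha\theta^2}{2|A|}} .
\]
The mean of $k$ over the addresses is at most $t/S$. Let $N=\lfloor S|A|/(8\alpha\theta^2)\rfloor$, and note that $N\ge2/\alpha$. For every $t\le N$, the action $a_t$ is thus not good with probability at least $1/4$.

\textbf{Counting.} Telescoping the Bellman equation gives
\[
d_t:=Q^*(\bx_t,a_t)-Q_t=\Delta\sum_{i\ge1}\gamma^i\Pr(a_{t+i}\text{ is not good}\mid\F_t,a^*)\in[0,16\epsilon].
\]
For $t<N$ we get $\E d_t\ge4\epsilon(1-\gamma^{N-t})$. The average of these bounds over $t<N$ is at least $4\epsilon(1-1/(\alpha N))\ge2\epsilon$.

Let $F$ be the fraction of steps $t<N$ with $d_t>\epsilon$. The average of the $d_t$ is at most $\epsilon+16\epsilon F$. So $\E F\ge1/16$, and therefore $\Pr(F\ge1/32)\ge1/32$. The last inequality then holds for some fixed $a^*$. Finally, $N=\Omega(mN_f|A|/(n^2\epsilon^2\alpha^3))$.\qed

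\subsection{The proof of Theorem~\ref{t:hard}}

Valiant and Vazirani \cite{VV} showed that $\mathrm{NP}=\mathrm{RP}$ if a randomized polynomial-time algorithm finds, with constant probability, the solution of every 3-CNF formula that has exactly one solution. As in \cite{KLLM}, we make the optimal value a function of the distance to that solution.

\textbf{The basic FMDP.} Let the formula have $s$ variables, $M$ clauses and unique solution $\sigma$. We may assume that $s$ is large. States are assignments. For each variable there is an action that flips it and pays $1-\beta$, where $\beta=1/(2M)$. One more action stays in place and pays the fraction of satisfied clauses. Only staying at $\sigma$ pays more than $1-\beta$. Hence
\[
V^*(\bx)=v_0+\Delta\gamma^{r(\bx)},\qquad v_0=\frac{1-\beta}\alpha,\quad\Delta=\frac\beta\alpha,
\]
where $r(\bx)$ is the Hamming distance from $\bx$ to $\sigma$. We will take $\alpha\le s^{-2}$ with $1/\alpha$ polynomial in $s$, so that $\gamma^{s+1}\ge3/4$.

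Suppose that an efficient agent has loss $\mathcal L\le\Delta/8$ on this FMDP, and run it with $\epsilon=\Delta/8$. At a step where its guarantee holds,
\[
Q_t\ge R(\bx_t,a_t)+\gamma v_0+\Delta/2 .
\]
Let $\omega$ be the probability, given $\F_t$, of visiting $\sigma$ within the next $\lceil2/\alpha\rceil$ steps. Then
\[
Q_t\le R(\bx_t,a_t)+\gamma v_0+\Delta(\omega+\exp(-2)),
\]
so $\omega>1/3$. The first step at which the guarantee holds is a stopping time, and it is polynomially bounded with probability at least $2/3$. Simulating the agent for polynomially many steps therefore finds $\sigma$ with probability at least $2/9$. It remains to arrange that $\mathcal L\le\Delta/8$.

\textbf{Part (b).} Use one constant basis function. Its approximation error is at most $\Delta(1-\gamma^s)\le\Delta s\alpha$. With $\alpha=s^{-\lceil2/(1-c)\rceil}$ we get $\mathcal L\le C\Delta s\alpha^{1-c}\le C\Delta/s\le\Delta/8$.

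\textbf{Part (a).} Let $\alpha=s^{-2}$ and $q=\lceil2c\rceil+1$. We add unreachable states that make the projection error small.

Consider pairs $j=(Z,b)$, where $Z$ is a set of $q$ variables and $b$ is an assignment to $Z$. Let $r_j$ be the number of places where $b$ differs from $\sigma[Z]$, and put
\[
\theta_j=\sum_{i=0}^q(-\alpha)^i\binom si\binom{r_j}i\Big/\binom qi .
\]
The terms alternate in sign, start at $1$ and do not increase in absolute value, so $\theta_j\in[0,1]$. For fixed $\bx$, the average of $\theta_{(Z,\bx[Z])}$ over $Z$ is $\sum_{i\le q}\binom{r(\bx)}i(-\alpha)^i$. By Taylor's theorem, this is within $(s\alpha)^{q+1}\le s^{-q}$ of $\gamma^{r(\bx)}$.

Add a mode variable. Its values are \emph{play}, \emph{win}, \emph{lose}, and $s^q$ further values \emph{of type $j$} for each $j$. The process starts in play, never leaves it, and behaves there as the basic FMDP. In the other modes the assignment does not change. Win and lose are absorbing and pay $1$ and $0$. A mode of type $j$ pays $1$ and moves to win or lose, with probabilities chosen to make its value $v_0+\Delta\theta_j$. This is possible because $v_0+\Delta\theta_j\in[1,1/\alpha]$.

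The columns of $H$ are $\mathbf 1[\text{win}]$, $\mathbf 1[\text{lose}]$ and, for each $j=(Z,b)$,
\[
\phi_j=\mathbf 1[\text{mode of type }j]+\binom sq^{-1}\mathbf 1[\text{play and }\bx[Z]=b].
\]
They sum to one. Let $G$ be $H^{\mathsf T}$ with each row scaled to have sum one. To give all variables the same range, use a common even $n$, read the Boolean variables modulo two, and treat spare modes as lose. Then $m_f=\max(q+1,4)$ is constant, the instance has polynomial size, and $(H,G)$ is a normalized linear basis.

Row $j$ of $G$ puts weight at most $s^{-q}$ on play states, where $V^*\in[v_0,v_0+\Delta]$, and the rest on modes of type $j$. So $(GV^*)_j$ is within $\Delta s^{-q}$ of $v_0+\Delta\theta_j$. It follows that $\maxnorm{HGV^*-V^*}\le2\Delta s^{-q}$, and
\[
\mathcal L\le2C\Delta s^{2c-q}\le2C\Delta/s\le\Delta/8 .
\]
The solution $\sigma$ enters only the transition probabilities of modes that are never visited. The agent's input and its whole trajectory can therefore be generated from the formula alone, and the simulation above finds $\sigma$.\qed

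\end{document}
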